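# Superpolynomial Lower Bounds and Optimal Vertex Cover Integrality Gaps for DAG-like Lovász-Schrijver Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lovász-Schrijver procedure strengthens a linear relaxation by deriving one cut after another. Pitassi and Segerlind asked how many cuts are needed to obtain a good approximation. For vertex cover they showed that a gap of $7/6-\varepsilon$ survives exponentially many semidefinite ($LS_+$) cuts, provided that no derived cut is used twice. This left open both the factor 2 and the case of general, DAG-like derivations.

We obtain the optimal factor for general derivations, with a superpolynomial bound on the size. For every $\varepsilon>0$ and infinitely many $N$, there is a bounded-degree graph on $N$ vertices whose standard vertex cover relaxation has integrality gap at least $2-\varepsilon$ after any sequence of $N^{c\log N/\log\log N}$ $LS_+$ cuts. Here $c>0$ is an absolute constant. The cuts may have any rank and any real coefficients, and may be reused freely. For $k$-uniform hypergraphs the same holds with gap $k-\varepsilon$.

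Our main tool is a general theorem that turns a gap instance built from an expanding linear system into a size lower bound for DAG-like $LS_+$.

## 1 Introduction

The matrix cuts of Lovász and Schrijver [11] give a systematic way to tighten the linear relaxation of a zero-one program. Their semidefinite version, $LS_+$, captures several of the best known approximation algorithms. Vertex cover is the standard test case: the linear relaxation gives a factor 2, and one would like to know whether a modest number of cuts can do better.

Most negative results bound the *rank* of the cuts, following Arora, Bollobás, Lovász and Tourlakis [2]. For $LS_+$, a gap of $2-o(1)$ survives $\Omega(\sqrt{\log N/\log\log N})$ rounds [6], and a gap of $7/6-\varepsilon$ survives $\Omega(N)$ rounds [17]. These results do not exclude a short list of well-chosen cuts of high rank. Pitassi and Segerlind [14] therefore proposed *size-based* integrality gaps, exponential or at least superpolynomial, as the real goal. They proved that tree-like derivations need size $2^{\Omega(N)}$ to beat $7/6$, and named the factor 2 as the target. Their method needs the derivation to be a tree, since it takes a union bound over paths.

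There has since been progress in two nearby directions. For DAG-like *refutations*, Dash [5] proved exponential bounds for the weakest matrix cuts. Sheshadri [18] recently proved them for $LS_+$, using a parity contradiction composed with a gadget. For *extended formulations*, linear programs need quasi-polynomial size to beat the factor 2 [3], and semidefinite programs need exponential size to beat $7/6$ [13]; see also [10]. There one relaxation must serve many objectives, so those bounds do not apply to cuts chosen for a single instance. Finally, beating the factor 2 is now known to be NP-hard [12], which limits short derivations under a complexity assumption. We know of no earlier unconditional superpolynomial size-based gap for vertex cover in DAG-like $LS_+$, for any constant factor above 1.

### 1.1 Summary of results

For a hypergraph $G$, let $VC(G)$ be the polytope given by $0\le X_v\le1$ and $\sum_{v\in e}X_v\ge1$ for all edges $e$.

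**Theorem 1.1.** *There is an absolute constant $c>0$ such that for all $k\ge2$ and $\varepsilon>0$ there is an infinite family of $k$-uniform hypergraphs $G$ of bounded degree with the following properties, where $N$ is the number of vertices.*

1. *Every vertex cover of $G$ has at least $(1-\varepsilon)N$ vertices.*
2. *After any sequence of at most $N^{c\ln N/\ln\ln N}$ $LS_+$ cuts, $VC(G)$ still contains a point of value at most $(1/k+\varepsilon)N$.*

The resulting gap tends to $k$, which is optimal because $VC(G)$ itself has gap at most $k$. The size bound is superpolynomial but not exponential, and we leave an exponential bound open. As in [14], cuts are inequalities in the original variables.

The main work is Theorem 3.1, which gives this size bound for every hypergraph having a *local model* over an expanding linear system. One cut may use all $O(N)$ initial inequalities at once, so we cannot relax the cut rule to implication over Boolean points. We work directly with protection matrices. We shrink a region of fractional points in stages, and each stage settles all but an $N^{-\Omega(1)}$ fraction of the remaining cuts at a polylogarithmic loss in the room available.

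Section 4 constructs hypergraphs with local models and optimal gap. Their vertices are normalized sums of random functions, and an independent set is analyzed through its distance function. To our knowledge this idea is due to [12]; we use no result of that paper. We carry it out on a bounded-degree complex of Kaufman and Oppenheim [9], because Theorem 3.1 needs instances of linear size.

## 2 Matrix cuts and local models

We substitute $Y_v=1-X_v$, which preserves the cut rule, and work with independent sets. The initial polytope $P$ is given by $0\le Y_v\le1$ and $\sum_{v\in e}Y_v\le|e|-1$. Unmarked norms are Euclidean, and $\Pi_W$ is the orthogonal projection onto $W$.

### 2.1 Cuts and protection matrices

**Definition 2.1.** An affine inequality $\ell\ge0$ is an *$LS_+$ cut* from inequalities $\ell_i\ge0$ if
$$\ell=\sum_{i,v}\ell_i\cdot\big(\alpha_{iv}Y_v+\alpha'_{iv}(1-Y_v)\big)+\sum_v\lambda_v(Y_v^2-Y_v)+\sum_j g_j^2,$$
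where $\alpha_{iv},\alpha'_{iv}\ge0$, $\lambda_v\in\mathbb R$, and the $g_j$ are affine. A *derivation* is a sequence of inequalities, called *lines*, each of which is a cut from $P$ and the earlier lines.

**Definition 2.2.** A point $x$ of a polytope $\mathcal K\subseteq[0,1]^N$ is *protected in $\mathcal K$* if there is a positive semidefinite matrix $C$ with $C_{vv}=x_v(1-x_v)$ such that, whenever $0<x_v<1$, both $x+Ce_v/x_v$ and $x-Ce_v/(1-x_v)$ lie in $\mathcal K$.

**Lemma 2.3.** [11] *A point protected in $\mathcal K$ satisfies every cut from inequalities valid on $\mathcal K$.*

*Proof.* Apply to Definition 2.1 the linear functional with first moments $x$ and second moments $xx^T+C$. Every term on the right becomes nonnegative. □

### 2.2 Expanding linear systems

Fix constants $\beta>0$ and $\Delta$. Consider a multigraph with $n$ edges and degree at most $\Delta$, whose vertices we call *sites*. Each site takes a *label* in $\mathbb F^\kappa$, where $\mathbb F$ is a finite field and $|\mathbb F|,\kappa\le\Delta$. Each edge carries an equation: a linear form in the label of one endpoint, plus a linear form in the label of the other, equals a constant. Any at most $\kappa$ of the forms at one site must be linearly independent.

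A site is *light* for an edge set $I$ if it meets between 1 and $\kappa$ edges of $I$. A linear combination of equations with support $I$ therefore depends on every light site. The system is *expanding* if every $I$ with $|I|\le\beta n$ has at least $\beta|I|$ light sites.

A set $T$ of sites is *$\alpha$-closed* if every set $I$ of at most $\beta n$ edges, none inside $T$, has at least $\alpha|I|$ light sites outside $T$. *Closed* means $\beta/8$-closed, and *small* means of size $o(n)$. The following lemma adapts familiar closure and pseudo-distribution arguments [1, 7, 16].

**Lemma 2.4.** *(Proof in Appendix) In an expanding system the following hold, for a constant $D$.*

1. *Let $T$ be small and $\alpha$-closed, and let $\alpha'<\alpha$ with $\alpha'\le\beta/2$. Suppose that a set $R$ of sites is requested, possibly in adaptive batches, and that $|R|/(\alpha-\alpha')=o(n)$. Then one can maintain a growing $\alpha'$-closed set $T'\supseteq T\cup R$ with $|T'\setminus T|\le(1+2/(\alpha-\alpha'))|R|$.*
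2. *The uniform distributions on solutions of the equations inside small closed sets are consistent. They define a* local law *for the labels of any small set.*
3. *Condition on a solution on a small closed set $T$. Any $o(n)$ sets of at most $\Delta$ sites each, at pairwise distance greater than $D$, have mutually independent labels. Further conditioning on a small closed $T'\supseteq T$ changes the law of a set of at most $\Delta$ sites only if it is within distance $D$ of $T'\setminus T$.*
4. *Under the same conditioning, any family of real functions, each depending on at most $\Delta$ sites, has a positive semidefinite covariance matrix.*

**Definition 2.5.** A *local model of density $\theta$* for an $N$-vertex hypergraph is an expanding system with $n\ge N/\Delta$ edges, together with a $\{0,1\}$-valued function $f_v$ for each vertex $v$, such that:

- each $f_v$ reads at most $\Delta$ sites, and each site is read by at most $\Delta$ functions;
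- for every labeling, $\{v:f_v=1\}$ is an independent set;
- under the local law, $\sum_v\mathbb Ef_v\ge\theta N$.

## 3 Size versus local consistency

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Fix $\beta,\Delta$ and $0<\varepsilon<1/2$, and let $N$ be sufficiently large. If $G$ has a local model of density $\theta$, then every derivation with at most $N^{c\ln N/\ln\ln N}$ lines leaves a point $y\in P$ with $\sum_vy_v>(\theta-2\varepsilon)N$.*

We look for a region on which one line is violated and all earlier lines hold. If the region has enough room, its center is protected, a contradiction. As in [4, 14], we approach it by repeatedly reducing a count. Here we count the lines whose status on the region is still open.

In each stage we split every open line into a sparse *head* and a well-spread *tail*. Heads are evaluated at an extreme quantile of their local law, and tails at a common Gaussian point. The Gaussian points with a given first violated line form a convex cell. With few lines, some cell has large measure and so is thin in only a few directions. We move to its centroid, freeze those directions, and condition on the head of the violated line being large. This conditioning could disturb other lines, so we first reveal the coordinates through which many lines interact.

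From now on $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\beta,\Delta,\varepsilon$.

### 3.1 States

Give each vertex, or *coordinate*, $v$ an independent random bit, its *switch*, equal to 1 with probability $s_v$. Let $Y_v$ be $f_v$ times the switch. Then $Y$ always satisfies $P$.

A *state* consists of a solution on a small closed set of revealed sites, the values of some revealed switches, and biases $s_v\in[1/4,1-\varepsilon/2]$ for the other switches. A switch is revealed only after all sites read by $f_v$. Probabilities in a state are conditional on what has been revealed. The *center* of the state is $x=\mathbb EY$.

A coordinate is *live* if its switch is unrevealed and $\mathbb Ef_v>0$. In that case $\mathbb Ef_v$, $x_v$ and $1-x_v$ are all $\Omega(1)$. Every other coordinate is permanently 0 or 1. We change states in two ways. We may *reveal* more sites or switches at random. We may also *shift* by a vector $u$ on the live coordinates, adding $u_v/\mathbb Ef_v$ to $s_v$; this moves the center by $u$.

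**Lemma 3.2.** *(Proof in Appendix) Let $E$ be an event on a small set of coordinates.*

1. *Under adaptive revealing, $\Pr[E]$ is a martingale. If the center moves from $x$ to $x'$, then $\Pr[|\langle b,x'-x\rangle|>z]\le2e^{-\Omega(z^2)}$ for every fixed unit vector $b$.*
2. *A shift by $u$ changes $\Pr[E]$ to at most $\sqrt{\Pr[E]}\,e^{O(\|u\|^2)}$.*
3. *If $b$ has small support and $\Pr[\langle b,Y\rangle>q]$ is below a suitable positive constant, then $\langle b,x\rangle\le q$.*

### 3.2 Positions

Set
$$a=10^{-3},\qquad L=\ln^2N,\qquad M=N^{a/2},\qquad J=\Big\lfloor\frac{a\ln N}{7\ln L}\Big\rfloor .$$
Suppose that a derivation with $S<(M/14)^J$ lines leaves no point as in Theorem 3.1. Append the line $\sum_vy_v\le(\theta-2\varepsilon)N$, which is valid on the final polytope. Note that $\ln S=o(L)$.

**Definition 3.3.** For $0\le j\le J$ let $\rho=N^{2a}/L^{5j}$ and $h=N/L^{7j}$, so that $\rho\ge N^a$ and $h\ge N^{1-a}$. A *position of level $j$* consists of the following.

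- A state, with center $x$ and live set $F$. Its revealed sites form a $(\beta/2-3j\beta/L)$-closed set. At most $jN/L^{3/4}$ sites have been revealed, and at most that many coordinates have ceased to be live. Live biases are within $j/L^{3/4}$ of $1-\varepsilon$.
- A subspace $W\subseteq\mathbb R^F$ with $\dim W\le4jL$ and $\|\Pi_We_v\|^2\le1/h$ for all $v$.
- A list of unit vectors, the *linear guards*.
- A list of inequalities of small support, the *local guards*, each violated by $Y$ with probability at most $e^{-\rho^2}$.
- A *target* line and a set $\mathcal O$ of earlier *open* lines.

Each line outside $\mathcal O$ contributes at most one guard of each kind, and there are no other guards. The *region* is the set of $y\in[0,1]^N$ such that $y=x$ outside $F$, $y-x\perp W$, $|\langle b,y-x\rangle|\le\rho$ for every linear guard $b$, and $y$ satisfies every local guard. We require that every point of the region violates the target and satisfies all earlier lines outside $\mathcal O$.

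**Lemma 3.4.** *No position has $\mathcal O=\emptyset$.*

**Lemma 3.5.** *From a position of level $j<J$ one obtains a position of level $j+1$ with at most $14|\mathcal O|/M$ open lines.*

*Proof.* (of Theorem 3.1) The origin survives every cut, so $\theta\ge2\varepsilon$. Begin with nothing revealed, all biases $1-\varepsilon$, $W=0$, and the single linear guard $(1,\dots,1)/\sqrt N$. The appended line is the target and all other lines are open. Since $\sum_vx_v\ge(\theta-\varepsilon)N$ and $\rho\sqrt N=o(N)$, this is a position of level 0. It has $\Omega(N)$ live coordinates. After $J$ applications of Lemma 3.5 no line is open, contradicting Lemma 3.4. Finally, $(M/14)^J>N^{c\ln N/\ln\ln N}$ for an absolute $c>0$. □

*Proof.* (of Lemma 3.4) By Lemma 3.2(3), $x$ is in the region. We show that it is protected in the intersection of $P$ with the region. All lines before the target hold there, so Lemma 2.3 then shows that $x$ satisfies the target, which is absurd.

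Call two live coordinates *near* if they are equal or their sites are within distance $D$. Each is near $O(1)$ others. The covariance matrix $C$ of $Y$ on $F$ is supported on near pairs. By Lemma 2.4(4) and the variance of the switches, $C\succeq\Omega(1)I$.

Let $\Pi=I-\Pi_W$. A symmetric matrix $X$ supported on near pairs has operator norm $O(\|X\|_{\max})$. Hence
$$\|\Pi X\Pi-X\|_{\max}=O(h^{-1/2})\|X\|_{\max}.$$
The map sending $X$ to the near entries of $\Pi X\Pi$ is thus within $O(h^{-1/2})$ of the identity. So there is an $X$ with $\|X-C\|_{\max}=O(h^{-1/2})$ for which $C'=\Pi X\Pi$ agrees with $C$ on all near pairs. Then $X\succeq0$, so $C'\succeq0$, and $C'$ has operator norm $O(1)$. Extend $C'$ by zero outside $F$.

Let $v$ be live and $y=x+C'e_v/x_v$. Then $y-x\perp W$ and $\|y-x\|=O(1)$, so the linear guards hold. Moreover $y=\mathbb E[Y\mid Y_v=1]+u$, where $u$ is supported on live coordinates not near $v$, $\|u\|=O(1)$ and $\|u\|_\infty=o(1)$. Each such coordinate is independent of $Y_v$. Therefore $y$ is exactly $\mathbb E[Y\mid Y_v=1]$ in the state shifted by $u$. In particular $y\in P$.

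In the shifted state, reveal the sites of $v$, the $O(1)$ further sites needed for closure, and the switch of $v$. Each outcome has probability $\Omega(1)$, so in each outcome every local guard fails with probability $O(e^{-\rho^2/2})$. By Lemma 3.2(3) the centers of these outcomes satisfy the local guards, and $y$ is an average of such centers. The point $x-C'e_v/(1-x_v)$ is handled in the same way, using $Y_v=0$. □

### 3.3 Settling most of the open lines

We need one fact about Gaussian measure.

**Lemma 3.6.** *(Proof in Appendix) Let $\mathcal C$ be an intersection of finitely many halfspaces, with standard Gaussian measure at least $e^{-L}$. Let $\bar g$ be the mean of a Gaussian conditioned on $\mathcal C$. Then $\|\bar g\|\le\sqrt{2L}$, and there is a subspace $W_1$ of dimension at most $4L$ such that every affine function $\phi\ge0$ on $\mathcal C$ satisfies*
$$\phi(\bar g)\ge\tfrac12\|(I-\Pi_{W_1})\nabla\phi\|.$$
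*Both $\bar g$ and $W_1$ lie in the span of the normals of the halfspaces.*

*Proof.* (of Lemma 3.5) Let $x,F,W$ belong to the given position. Put
$$\sigma=\rho/L^4,\quad \delta=\sigma/M,\quad r=\sigma^2L^3,\quad m=\lceil N^{1/20}\rceil,\quad K=N^{0.98}.$$
The new parameters are $\rho'=\sigma/L$ and $h'=h/L^7$. Sites are revealed in Steps 1, 3 and 4. In each of these steps we lower the closure threshold by $\beta/L$. By Lemma 2.4, a step that requests $R$ sites reveals $O(LR)$ sites and affects $O(LR)$ coordinates.

**Heads and tails.** For $X\subseteq F$ with $|X|\le K$, write the coefficient vector of an open line on $F$ as
$$w+b+t,\qquad w\in W,\quad \operatorname{supp}b\subseteq X,\quad t\perp W+\mathbb R^X.$$
We call $t$ the *tail*. On the old region the line reads $\langle b+t,y\rangle\le b_0$ for some constant $b_0$. Adding a set $Z$ to $X$ lowers $\|t\|^2$ by at least $\|t|_Z\|^2$.

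For each open line, let $b^{\rm opt},t^{\rm opt}$ come from a set of size at most $K$ that minimizes $\|t\|$. A vector $z$ with at most $2K$ nonzero entries has $\|\Pi_Wz\|\le\sqrt{2K/h}\,\|z\|=o(\|z\|)$. Hence the decomposition is unique for each $X$, and
$$\|b-b^{\rm opt}\|\le3\|t\|.\tag{1}$$
Let $B\subseteq F$ index the $m$ entries of $b^{\rm opt}$ of largest absolute value, and let $\nu\ge0$ be the smallest of these absolute values. We will always have $X\supseteq B$. Call the line *collapsed* if $\|t\|\le\nu/N^2$, and *regular* otherwise.

For $X=B$ we have $\|t\|\le\sqrt N\nu+\|t^{\rm opt}\|$. Consequently, as $X$ grows, the tail norm can fall by a total factor of at most $N^3$ while the line stays regular.

**Step 1: removing common interactions.** Put each coordinate of $F$ into a set $U$ independently with probability $m^{-1/2}$, and reveal the sites of $U$. With probability $1-o(1)$ we have $|U|\le2N^{0.975}$, which we assume. The set $U$ will grow, and its switches stay hidden until the end of the step.

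Let $F_1$ denote the currently live coordinates outside $U$. Each open line has a *head* $H$, initially $B$, and is decomposed with $X=H\cup(F\setminus F_1)$. Whenever a regular line has an entry $|t_v|>\|t\|/\sqrt m$, add $v$ to its head. This happens $O(m\ln N)$ times per line, so $|H|\le mL$.

For each open line $\ell$, let $T_\ell$ be the sites that would be added if we requested the sites of its head at the closure threshold of Step 3. Its *zone* $Z_\ell$ consists of the coordinates of $F_1$ that are in its head or whose sites are within distance $D$ of $T_\ell$. Both $T_\ell$ and $Z_\ell$ have size at most $mL^3$. Say that $\ell$ *disturbs* another open line, with head $H$ and tail $t$, if one of the following holds:

- (i) $H$ meets $Z_\ell$;
- (ii) the labels read by $H$ are not independent of the labels of $T_\ell$;
- (iii) the other line is regular and $\|t|_{Z_\ell}\|_1>\|t\|$.

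While some $\ell$ disturbs more than $|\mathcal O|/M$ lines, reveal $T_\ell$ and the sites of $Z_\ell$, add $Z_\ell$ to $U$, and update all heads.

A given line is disturbed in at most $mL^4$ of these rounds. In case (i), one of its head coordinates leaves $F_1$. In case (ii), the affine space of possible labels for its head loses a dimension; its head coordinates contribute $O(mL)$ dimensions in total. In case (iii), $\|t\|^2$ is multiplied by at most $1-1/(mL^3)$. So there are at most $MmL^4$ rounds, and they request at most $N^{0.11}$ sites. In particular $|X|\le K$ holds throughout.

Now reveal the switches of $U$, and let $x_1$ be the center. Scale each regular line so that $\|t\|=1$; then $\|t\|_\infty\le m^{-1/2}$. For each open line define
$$q=\max\{z:\Pr[\langle b,Y\rangle\ge z]\ge e^{-r}\},\qquad \mu=b_0-q-\langle t,x_1\rangle .$$
Then $\Pr[\langle b,Y\rangle>q]<e^{-r}$, and on the old region the slack of the line is
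$$\mu+\big(q-\langle b,y\rangle\big)-\langle t,y-x_1\rangle.\tag{2}$$

Call a collapsed line *ambiguous* if $-\sqrt N\|t\|\le\mu<\sqrt N\|t\|$. We claim that each line is ambiguous with probability $O(m^{-1/4})$. If $\nu=0$, a collapsed line has $t=0$ and is not ambiguous. Otherwise (1) gives $|b_v|\ge\nu/2$ on $B$ for a collapsed line, and this exceeds the length of the interval.

By Chernoff's bound and Lemma 3.2(1), except with probability $e^{-\Omega(\sqrt m)}$, there are $\Omega(\sqrt m)$ coordinates $v\in B\cap U$ with $f_v=1$. Given everything except the switches of $U$, the number $\mu$ is a constant minus $\sum_{v\in U}b_vY_v$. The claim follows from the Littlewood-Offord inequality in the form of [15]: a weighted sum of $R$ independent bits, with biases bounded away from 0 and 1, falls in an interval shorter than every absolute weight with probability $O(R^{-1/2})$.

Since $m^{-1/4}=o(1/M)$, Markov's inequality and Lemma 3.2(1) let us fix an outcome of Step 1 in which:

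- at most $|\mathcal O|/M$ lines are ambiguous;
- $x_1-x$ has component at most $L$ along each linear guard and each vector of a fixed orthonormal basis of $W$;
- the failure probability of each local guard has grown by a factor of at most $e^{2L}$.

**Step 2: choosing the new target.** Let $g$ be a standard Gaussian in $\mathbb R^{F_1}$. For a regular line put $\mu(g)=\mu-\sigma\langle t,g\rangle$, and say that the line *fires* if $\mu(g)<-\delta$. A collapsed line fires, for all $g$, if $\mu<-\sqrt N\|t\|$, and otherwise never fires. The old target always fires. The first line that fires partitions the space into at most $S+1$ convex cells.

The expected number of regular lines with $|\mu(g)|\le3\delta$ is at most $3|\mathcal O|/M$. Cells of measure at least $e^{-L}$ carry at least half of the measure. Choose one on which the conditional expectation of that number is at most $6|\mathcal O|/M$. Its line, denoted $*$, is the new target.

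Apply Lemma 3.6 to this cell. Put $u=\sigma\bar g$ and $t^\perp=(I-\Pi_{W_1})t$. Both $u$ and $W_1$ are orthogonal to $W$, since all tails are.

Call a regular line before $*$ *tight* if $\mu(\bar g)<\delta$. On the cell, $\mu(g)+\delta$ is nonnegative. By Markov's inequality a tight line has $|\mu(g)|\le3\delta$ with conditional probability at least $1/2$. So at most $12|\mathcal O|/M$ lines are tight. For any other regular line before $*$, Lemma 3.6 gives $2\mu(\bar g)\ge\mu(\bar g)+\delta\ge\sigma\|t^\perp\|/2$. Hence
$$\mu-\langle t,u\rangle\ge\delta/2+\sigma\|t^\perp\|/8.\tag{3}$$
If $*$ is regular, the same lemma gives
$$\mu_*-\langle t_*,u\rangle\le-\delta-\sigma\|t_*^\perp\|/2.\tag{4}$$

The new open lines are those open lines before $*$ that are ambiguous, tight, or disturbed by $*$. There are at most $14|\mathcal O|/M$ of them. The other open lines before $*$ are *settled*. Each settled line contributes the local guard $\langle b,y\rangle\le q$. Each regular line that is settled or equals $*$ contributes the linear guard $t^\perp/\|t^\perp\|$, provided $t^\perp\ne0$.

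If $*$ is the old target, we regard its head and zone as empty. It then disturbs nothing, and nothing is revealed in Step 3.

**Step 3: moving the center.** Obtain $\bar u$ from $u$ by deleting the entries of absolute value above $1/L$. Then $\|u-\bar u\|_1\le L\|u\|^2\le2\sigma^2L^2$. Thus $|\langle t,u-\bar u\rangle|\le1$ for every regular line.

Let $t^\circ$ be the restriction of $t_*$ to $Z_*$ if $*$ is regular, and 0 otherwise. Put $u^\circ=\sigma L^3t^\circ/\|t^\circ\|$ if $\|t^\circ\|\ge1/(\sigma L^3)$, and $u^\circ=0$ otherwise. Its entries are at most $\sigma^2L^6/\sqrt m\le1/L$ in absolute value.

Shift by $\bar u$ outside $Z_*$ and by $u^\circ$ on $Z_*$. No bias in the head of $*$ changes, so $\langle b_*,Y\rangle\ge q_*$ still has probability at least $e^{-r}$. Reveal $T_*$ and the switches of this head. Since $(\sigma L^2)^2=rL$, Lemma 3.2(1) gives an outcome in which:

- $\langle b_*,Y\rangle\ge q_*$, and all coordinates in the support of $b_*$ are fixed;
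- the revealing moves the center by at most $\sigma L^2$ along each old linear guard and along the direction of $t^\circ$;
- the revealing multiplies the failure probability of each old local guard by at most $e^{r+2L}$.

The revealing does not change the failure probability of a new local guard, because (i) and (ii) fail for settled lines.

Let $x_2$ be the resulting center. The vector $x_2-x_1-\bar u$ is supported on $Z_*$ and has entries at most 2 in absolute value. Since (iii) fails, each settled regular line has
$$\langle t,x_2-x_1\rangle\le\langle t,u\rangle+3.\tag{5}$$
If $*$ is regular, then
$$\langle t_*,x_2-x_1-\bar u\rangle\ge\langle t^\circ,u^\circ\rangle-\|t^\circ\|\big(\sigma L^2+\|u\|\big)\ge-1$$
in both cases of the definition of $u^\circ$. Therefore
$$\langle t_*,x_2-x_1\rangle\ge\langle t_*,u\rangle-2.\tag{6}$$
Also $\|\Pi_W(x_2-x_1)\|\le\|x_2-x_1-u\|_1/\sqrt h\le1$.

**Step 4: freezing the thin directions.** Let $F'$ denote the current live set, and start with $W_2=W_1$. Repeat the following rules, giving priority to the first, until neither applies.

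- If a unit vector $w\in W_2$ has $w|_{F'}$ within distance $1/N$ of $W|_{F'}$, replace $W_2$ by $W_2\cap w^\perp$.
- Let $W'=(W+W_2)|_{F'}$. If $\|\Pi_{W'}e_v\|^2>1/h'$ for some $v\in F'$, reveal the sites and the switch of $v$.

As long as $|F\setminus F'|\le h/2$, we have
$$\|w|_{F'}\|^2\ge\|w\|^2/2\quad\text{for all }w\in W.\tag{7}$$
Between uses of the first rule, fix an orthonormal basis of $W+W_2$ and consider the Gram determinant of its restriction to $F'$. It is at most 1. When the first rule does not apply, (7) shows that every unit vector of $W+W_2$ keeps norm at least $N^{-2}$ on $F'$. The dimension is at most $L^2$, so the determinant is then at least $N^{-4L^2}$.

Deleting coordinate $v$ multiplies the determinant by $1-\|\Pi_{W'}e_v\|^2$, and further deletions cannot increase it. The first rule is used at most $4L$ times, so the second is used at most $L^4h'$ times. This step therefore affects $O(h/L^2)$ sites and coordinates, which justifies (7) throughout.

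Fix an outcome, with center $x_3$, in which all failure probabilities grow by a factor of at most $e^{2L}$. We may also require that $x_3-x_2$ has component at most $L$ along all old linear guards, all regular tails, and the basis of $W$. Then $\|\Pi_W(x_3-x)\|=O(L^2)$.

By (7) there is $w\in W$ with $\|w\|=O(L^2)$ such that $x'=x_3+w|_{F'}$ satisfies $x'-x\perp W$. Shift by $w|_{F'}$, whose entries are $O(L^2/\sqrt h)$. This state, the final $W'$, and the old and new guards form the new position.

**Verification.** Biases have changed by $O(1/L)$, and $O(N/L^2)$ sites and coordinates were used. The conditions on closure and on $W'$ hold by construction.

The two shifts have norms $O(\sigma L^3)$ and $O(L^2)$, while $\rho=\sigma L^4$. By Lemma 3.2(2), an old local guard now fails with probability at most $e^{-\rho^2/5}$. A new local guard is not affected by $u^\circ$, and $\|\bar u\|^2\le2r/L^2$, so it fails with probability at most $e^{-r/5}$. Both bounds are below $e^{-\rho'^2}$.

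Let $y$ be in the new region. The vector $y-x'$ is supported on $F'$ and is orthogonal to $W+W_2$. Along each old linear guard the center has moved by $O(\sigma L^3)\le\rho/2$. Hence $y$ lies in the old region, so lines settled earlier still hold and (2) applies.

Each vector dropped by the first rule of Step 4 has inner product at most $N^{-1/2}$ in absolute value with $y-x'$. So $\|\Pi_{W_1}(y-x')\|\le1$. For each regular line that is settled or equals $*$, it follows that
$$|\langle t,y-x_2\rangle|\le O(L^2)+\rho'\|t^\perp\|.\tag{8}$$
Here $L^2=o(\delta)$ and $\rho'\le\sigma/8$. For a settled regular line, its local guard together with (3), (5) and (8) shows that (2) is nonnegative. If $*$ is regular, then $\langle b_*,y\rangle\ge q_*$ together with (4), (6) and (8) shows that (2) is negative.

For collapsed lines both conclusions follow from $|\langle t,y-x_1\rangle|\le\sqrt N\|t\|$. If $*$ is the old target, it is violated because $y$ lies in the old region. □

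## 4 Size-based integrality gaps

It remains to find hypergraphs that have dense local models but no large independent set.

**Theorem 4.1.** *For all $k\ge2$ and $\varepsilon>0$ there are $\beta,\Delta$ and arbitrarily large $k$-uniform hypergraphs of bounded degree that have a local model of density $1-1/k-\varepsilon$ and no independent set of more than $3\varepsilon N$ vertices.*

*Proof.* (of Theorem 1.1) Apply Theorems 4.1 and 3.1 with $\varepsilon/3$ in place of $\varepsilon$, and substitute $X_v=1-Y_v$. □

We describe the construction. Its constants are chosen in the following order: $\xi>0$ small, $\gamma=\varepsilon\xi^2/(8k)$, an integer $d$ large, and $\lambda>0$ small with $1/\lambda$ an integer.

**The linear system.** By [9, Theorem 1.4] there are arbitrarily large pure $(d+2)$-partite complexes that are one-sided $\lambda/(d+1)$-local spectral expanders, and in which every vertex lies in the same constant number $Q$ of top faces. Write a top face, or simply *face*, as $(\omega,\omega',p_1,\dots,p_d)$. The vertices in the first two parts are the sites. We call the others *views*.

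**Lemma 4.2.** *(Proof in Appendix) Join $\omega$ to $\omega'$ by $1/\lambda$ parallel edges for each face. This multigraph carries an expanding system, with parameters independent of its size, in which no labeling satisfies a $7\lambda$ fraction of the equations.*

**The hypergraph.** An *answer* to a view $p$ is a labeling of the sites that share a face with $p$, satisfying the equations of all faces through $p$. Number the answers to each view injectively by elements of $[K_0]$, where $K_0$ is a constant.

Let $\psi(z)=2\Pr[\mathcal N(0,1)\le z]-1$. This function is 1-Lipschitz and sends a standard Gaussian to the uniform distribution on $[-1,1]$. A *point* $z$ is a face together with a real array $g$ indexed by $[d]\times[K_0]\times[k]$. For a labeling $A$ of all sites, define $\mathrm{val}_z(A)\in\mathbb R^k$ by
$$\mathrm{val}_z(A)_i=\frac1{\sqrt d}\sum_{j=1}^d\psi(g_{j,A_j,i}).$$
Here $A_j$ is the number of the answer that $A$ induces on $p_j$. The term is omitted if $A$ induces no answer.

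The distance between two points is the larger of $\max_A\|\mathrm{val}_z(A)-\mathrm{val}_{z'}(A)\|_\infty$ and the fraction of positions $j$ at which their views differ. This is a pseudometric. Let $\pi_iz$ be obtained by cyclically permuting the last index of $g$ so that $i$ comes first.

Divide $[-1,1]$ into equal intervals of length at most $\xi/\sqrt d$. A *grid point* is a point for which every entry of $\psi(g)$ is the midpoint of an interval. Rounding a Gaussian point over a face moves it by at most $\xi/2$ and gives a uniform grid point over that face.

The vertices of $G$ are pairs $(o,z)$ of a *copy* $o\in[\lceil k/\varepsilon\rceil]$ and a grid point $z$. Vertices $(o_1,z_1),\dots,(o_k,z_k)$ from distinct copies form an edge if some point $z$ has $\mathrm{dist}(z_i,\pi_iz)\le\xi$ for all $i$.

**Lemma 4.3.** *(Proof in Appendix) Let $I$ be a set of grid points and let $\Psi(z)=\min(1,\mathrm{dist}(z,I))$. For all but an $\varepsilon$ fraction of the faces, the variance of $\Psi$ at a standard Gaussian point over the face is at most $\gamma$.*

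*Proof.* (of Theorem 4.1) Each face has the same constant number of grid points, so $N=\Theta(n)$. Points at distance below 1 share a view, so $G$ has bounded degree. Define
$$f_{(o,z)}(A)=1\iff\mathrm{val}_z(A)_1<\max_i\mathrm{val}_z(A)_i-2\xi.$$
Each function reads $O(1)$ sites, and each site is read $O(1)$ times. If $z$ witnesses an edge and $i$ maximizes $\mathrm{val}_z(A)_i$, then $f_{(o_i,z_i)}(A)=0$. Thus every labeling gives an independent set.

Under the local law, all views of a face receive answers. For fixed answers and Gaussian $g$, the vector $\mathrm{val}_z(A)$ tends in distribution to $\mathcal N(0,I/3)$ as $d$ grows. For small $\xi$ and large $d$, its first coordinate is more than $4\xi$ below its maximum with probability at least $1-1/k-\varepsilon$. In that event the rounded point has $f=1$. This gives the density.

Now take an independent set, and let $\Psi_o$ be the function of Lemma 4.3 for its part in copy $o$. Call $o$ *good* for a face if the independent set contains at least an $\varepsilon$ fraction of copy $o$ over the face, and $\Psi_o$ has variance at most $\gamma$ there. For good $o$ we have $\Pr[\Psi_o\le\xi/2]\ge\varepsilon$. Therefore
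$$\varepsilon\,(\xi/2)^2\Pr[\Psi_o>\xi]\le\operatorname{Var}\Psi_o\le\gamma,$$
so $\Pr[\Psi_o>\xi]\le1/(2k)$. If $k$ copies $o_1,\dots,o_k$ were good for one face, some $z$ would have $\Psi_{o_i}(\pi_iz)\le\xi$ for all $i$, and the set would contain an edge.

Hence good copies account for at most $\varepsilon N$ vertices. Copies of low density and copies of high variance account for at most $\varepsilon N$ each. □

## A Proofs from Section 2

*Proof.* (of Lemma 2.4)

(1) Add requested sites as they arrive. While $T'$ is not $\alpha'$-closed, take an edge set witnessing this and add all its endpoints. By expansion, a witness has fewer than $2|T'|/\beta$ edges. The witnesses are disjoint, and inductively their union $I$ is small.

A light site of $I$ outside $T\cup R$ was light for the first witness touching it, and was outside $T'$ at that time. There are at most $\alpha'|I|$ such sites. Since $T$ is $\alpha$-closed, $\alpha|I|\le|R|+\alpha'|I|$. The bound follows from $|T'\setminus T|\le|R|+2|I|$.

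(2) Let $T\subseteq T'$ be small, with $T$ closed. A nontrivial combination of equations that are inside $T'$ but not inside $T$ depends on a light site outside $T$. These equations are therefore linearly independent in the labels outside $T$. So every solution on $T$ has the same positive number of extensions to $T'$. The empty set is $\beta$-closed, so by (1) every small set lies in a small closed set. This proves existence and consistency.

(3) Given the labels on $T$, the labels of a small set are uniform on an affine space. A linear form is constant exactly when, outside $T$, it equals a combination of a small set of equations not inside $T$.

Let $R_1,R_2,\dots$ be the given sets. Suppose that $\sum_i\phi_i$ is constant, where $\phi_i$ is a form on $R_i\setminus T$. Split the support of the corresponding combination into components, connected through sites outside $T$. Suppose that a component $I$ meets $j$ of the sets $R_i\setminus T$. Its light sites outside $T$ lie in those sets, so $|I|\le8j\Delta/\beta$. If $j\ge2$, connectivity gives $|I|\ge j\lfloor D/2\rfloor$. For $D>16\Delta/\beta+2$ this forces $j=1$. Hence each $\phi_i$ is itself constant, which proves independence.

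The same bound shows that a form on one set $R$ that is constant given $T'$ is a combination of equations within distance $D$ of $R$. If no site of $T'\setminus T$ is that close, the form was already constant given $T$. The law on $R$ is then unchanged.

(4) Expand the functions in additive characters of at most $\Delta$ sites, including the trivial character. Call $\chi$ and $\chi'$ equivalent if $\chi\overline{\chi'}$ is constant. Any three characters have a joint law, so this is an equivalence relation and the constants multiply consistently. For inequivalent characters $\mathbb E\chi\overline{\chi'}=0$. The moment matrix is thus block diagonal with positive semidefinite blocks of rank one. □

## B Proofs from Section 3

*Proof.* (of Lemma 3.2)

(1) The martingale property follows from Lemma 2.4(2). Consider one batch of revealed sites, and let $Z$ be the coordinates within distance $D$ of it. The change in $\langle b,x\rangle$ is a conditional expectation of $\sum_{v\in Z}b_v(Y_v-x_v)$. Color $Z$ with $O(1)$ colors so that coordinates of one color are at distance greater than $D$, and hence independent. By the inequalities of Jensen, Hölder and Hoeffding, the moment generating function of the change at $z$ is at most $\exp(O(z^2\|b|_Z\|^2))$. Revealing one switch satisfies the same bound with $Z=\{v\}$.

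Each coordinate belongs to $Z$ in $O(1)$ batches, because only $O(1)$ sites are within distance $D$ of it. The usual exponential supermartingale gives $\mathbb Ee^{z\langle b,x'-x\rangle}\le e^{O(z^2)}$, and the tail bound follows.

(2) The likelihood ratio of the new and old switch distributions has second moment $e^{O(\|u\|^2)}$. Apply Cauchy-Schwarz.

(3) We may assume $b|_F\neq0$, as otherwise $\langle b,Y\rangle$ is constant. The variable $\langle b,Y-x\rangle$ has mean zero. The switches give it variance $\Omega(\|b|_F\|^2)$. By (1), applied to revealing the whole support of $b$, its fourth moment is $O(\|b|_F\|^4)$. By Hölder's inequality its positive part has mean $\Omega(\|b|_F\|)$, so by Cauchy-Schwarz it is positive with probability $\Omega(1)$. Thus $\langle b,x\rangle>q$ would give $\Pr[\langle b,Y\rangle>q]=\Omega(1)$. □

*Proof.* (of Lemma 3.6) Let the conditioned Gaussian have covariance eigenvalues $\lambda_i$. Its relative entropy with respect to the standard Gaussian is at most $L$. Gaussians maximize entropy for a given covariance, so
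$$\|\bar g\|^2+\sum_i(\lambda_i-1-\ln\lambda_i)\le2L.$$
This bounds $\|\bar g\|$ and shows that at most $4L$ eigenvalues are below $1/4$. Let $W_1$ be the span of their eigenvectors.

Unless it is constant, $\phi(g)$ is a nonnegative variable with a log-concave density. Such a variable has standard deviation at most its mean [8]. Its standard deviation is at least $\frac12\|(I-\Pi_{W_1})\nabla\phi\|$. Finally, conditioning does not affect directions orthogonal to all the normals, which gives the last assertion. □

## C Proofs from Section 4

We use the complex through one consequence of its expansion.

**Fact C.1.** *Condition a uniformly random face on any of its coordinates. Then functions of two different remaining coordinates have correlation at most $\lambda$. A function of one remaining coordinate has correlation at most $\lambda\sqrt d$ with any function of at most $d$ others.*

*Proof.* Suppose that the link has $j\le d+2$ parts. Place two functions of mean 0 and variance 1 on their two parts, and 0 elsewhere. The Rayleigh quotient of the random walk on the link is their correlation divided by $j-1$. This proves the first claim. For the second, reveal the other coordinates one at a time. By the first claim, each martingale increment carries at most a $\lambda^2$ fraction of the variance. □

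*Proof.* (of Lemma 4.2) The multigraph is regular of degree $Q/\lambda$. Let $\kappa=3Q$, and take a field with more than $\max(Q/\lambda,2^{1/\lambda})$ elements. Labels are polynomials of degree below $\kappa$, and the forms at a site are evaluations at distinct points.

There are $|\mathbb F|^{6\lambda n}$ labelings. With random right-hand sides, a given labeling satisfies $7\lambda n$ equations with probability at most $2^n|\mathbb F|^{-7\lambda n}$. A union bound gives right-hand sides for which no labeling does so.

Let $|I|\le3\lambda^2n$. On each side, the sites meeting more than $\kappa$ edges of $I$ have total degree at most $|I|/(3\lambda)$. By Fact C.1, the number of edges between these two sets is at most $|I|^2/(9\lambda^2n)+|I|/3\le2|I|/3$. So at least $|I|/3$ edges of $I$ have a light endpoint, and there are at least $|I|/(3\kappa)$ light sites. □

For a function of independent Gaussians and a set $B$ of its inputs, let $\mathrm{Inf}_B$ be the expected variance when only the inputs in $B$ vary. It is monotone in $B$, and its square root is a seminorm bounded by the $L^2$ norm. The next lemma is a Gaussian block form of Talagrand's argument [19].

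**Lemma C.2.** *For every $\gamma>0$ there is $\tau>0$ with the following property. Suppose that the inputs of $\Psi$ are partitioned into blocks, that $|\Psi(g)-\Psi(g')|\le\max_B\|(g-g')|_B\|$, and that $\operatorname{Var}\Psi\ge\gamma$. Then some block has $\mathrm{Inf}_B\Psi\ge\tau$.*

*Proof.* Let $P_t$ be the Ornstein-Uhlenbeck semigroup, $s=\gamma/8$ and $p=1+e^{-2s}$. Each $P_t\Psi$ satisfies the same Lipschitz condition, so $\sum_B\|\nabla_BP_t\Psi\|\le1$ pointwise. Put $h_B=\|\nabla_BP_s\Psi\|$.

Use the identity $\operatorname{Var}\Psi=2\int_0^\infty\mathbb E\|\nabla P_t\Psi\|^2dt$. Times up to $2s$ contribute at most $4s$. For later times, $\|\nabla_BP_t\Psi\|\le e^{-(t-s)}P_{t-s}h_B$, and hypercontractivity gives $\|P_{t-s}h_B\|_{L^2}\le\|h_B\|_{L^p}$. Therefore
$$\gamma/2\le\sum_B\|h_B\|_{L^p}^2\le\sum_B(\mathbb Eh_B)^{2/p}\le\max_B(\mathbb Eh_B)^{2/p-1}.$$
The Hermite expansion gives $\mathbb Eh_B^2\le\mathrm{Inf}_B\Psi/s$. So $\tau=s(\gamma/2)^{2p/(2-p)}$ suffices. □

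**Lemma C.3.** *For all $d,R,\eta$ there is $R'$ such that the following holds for sufficiently small $\lambda$. Condition a random face on one of its sites. For each $i\in[d]$, let $\Lambda_i$ be a list of at most $R$ labels that is a function of the views other than $p_i$. Then some fixed list of at most $R'$ labels contains $\bigcap_i\Lambda_i$ with probability at least $1-\eta$.*

*Proof.* We build lists $\Lambda'_i$ of size at most $R_i$ that depend only on $p_{i+1},\dots,p_d$. Start with $\Lambda'_1=\Lambda_1$ and $R_1=R$.

Condition on $p_{i+2},\dots,p_d$. Then $\Lambda'_i$ is a function of $p_{i+1}$, and $\Lambda_{i+1}$ is a function of $p_1,\dots,p_i$. Let $\Lambda'_{i+1}$ consist of the labels that lie in $\Lambda_{i+1}$ with conditional probability at least $\eta/(2dR_i)$. We may take $R_{i+1}=2dRR_i/\eta$.

Apply Fact C.1 to each omitted label and sum, using Cauchy-Schwarz. This gives
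$$\Pr[\Lambda'_i\cap\Lambda_{i+1}\not\subseteq\Lambda'_{i+1}]\le\frac\eta{2d}+\lambda\sqrt{dRR_i}.$$
For small $\lambda$ this is at most $\eta/d$. The list $\Lambda'_d$ is as required. □

*Proof.* (of Lemma 4.3) Take $\tau$ from Lemma C.2 and let $d\ge4/\tau$. Extend the pseudometric to points in which one view is replaced by a blank and its term is omitted. Let $\Psi_i$ be $\Psi$ evaluated after blanking view $i$. As a function of $g$, it is determined by the other views. It is 1-Lipschitz, and $|\Psi-\Psi_i|\le d^{-1/2}$.

For a site $\omega$ of the face, group the entries of $g$ with $j\ne i$ according to the label that their answer gives to $\omega$. Let $\Lambda_i(\omega)$ list the labels whose group has influence at least $\tau/4$ on $\Psi_i$. This list depends only on $\omega$ and the views other than $p_i$. By the Gaussian Poincaré inequality it has at most $4/\tau$ elements.

Consider a face on which $\operatorname{Var}\Psi>\gamma$. Group the entries of $g$ into blocks according to the pair of labels that their answer gives to $(\omega,\omega')$. Entries with unused answer numbers do not affect $\Psi$ and are ignored. For every labeling $A$, the value $\mathrm{val}_z(A)$ reads only one block. Cauchy-Schwarz therefore gives the Lipschitz condition of Lemma C.2, and the block of some pair $(\alpha,\alpha')$ has influence at least $\tau$.

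This block is nonempty, so $(\alpha,\alpha')$ satisfies the equations of the face. Its influence on each $\Psi_i$ is at least $(\sqrt\tau-d^{-1/2})^2\ge\tau/4$. By monotonicity, $\alpha\in\bigcap_i\Lambda_i(\omega)$ and $\alpha'\in\bigcap_i\Lambda_i(\omega')$.

Suppose that more than an $\varepsilon$ fraction of the faces have variance above $\gamma$. Apply Lemma C.3 at every site with $R=4/\tau$ and $\eta=\varepsilon/3$. For at least an $\varepsilon/3$ fraction of the faces, the fixed lists at the two sites contain a satisfying pair. Choosing a random label from each list then satisfies at least an $\varepsilon/(3R'^2)$ fraction of the equations in expectation. Since $R'$ does not depend on $\lambda$, this contradicts Lemma 4.2 when $\lambda$ is small. □
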